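# A Fourth-Root Law, up to Logarithms, for Aggregating a Fixed Kernel Ensemble with an Accurate Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Bayesian optimization works with an ensemble of Gaussian process models, some of which may be wrong. Margraf et al. showed that, under a separation assumption, the medoid of the models' proposals inherits the regret bound of an accurate majority $G$, at the price of a factor $\sqrt{|G|}$ when the kernels differ. We determine the price when the accurate majority is the only structural assumption. We consider expected regret over a known horizon $T$, with fixed kernels, a finite domain and Gaussian noise. Relative to the single-model rate $\sqrt{\gamma_GT}$, where $\gamma_G$ is the average information gain in $G$, the worst-case price is, up to logarithmic factors,
$$\min\Big\{\Big(\frac{|G|}{|G|-|G^c|}\Big)^{1/4},\;T^{1/6}\Big\}.$$
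The lower bound holds for every algorithm and uses RBF kernels that differ only in their active coordinates. A randomized decision-level rule attains it without knowing $|G|$ or the misspecification errors. For information gains above a logarithmic threshold, we also characterize, up to logarithms, all worst-case guarantees that can be promised as a function of the set of well-specified models.

## 1 Introduction

Bayesian optimization (BO) selects evaluations of an unknown function with the help of a surrogate, usually a Gaussian process (GP). When the right kernel is unknown, one can keep $M$ surrogates and aggregate them. Margraf et al. [1] classify aggregation rules by whether they combine models, acquisition functions or decisions. They study ensembles in which a majority $G$ has misspecification at most $\rho$. For distinct fixed kernels, their medoid rule has regret
$$\tilde O\Big(\sqrt{|G|}\,\big(\gamma\sqrt T+\rho T\sqrt\gamma\big)\Big)\tag{1}$$
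with high probability, where $\gamma$ is the largest information gain in $G$ and the norm bound is treated as a constant [1, Theorem 3]. They attribute the leading factor to kernel heterogeneity [1, Remark 5].

This guarantee uses more than a majority. The errors of all models are known, and the proposals of accurate models must be separated from those of outliers. Either assumption reveals an accurate model in the first round, after which the ensemble could be discarded. So (1) leaves open what a majority is worth by itself.

Some promise is needed. If we know only that one of two kernels is correct, we cannot in general attain the optimal regret of whichever one it is [13]. We show that a strict majority restores this adaptivity, at a price governed by its margin $|G|-|G^c|$. All our results concern expected regret with fixed kernels on a finite domain. Our **contributions** are as follows, with $\kappa_G=\min\{|G|/(|G|-|G^c|),T^{2/3}\}$ for $|G|\ge M/2$.

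- We construct ensembles on which every algorithm, at any level of aggregation, exceeds $\sqrt{\gamma_GT}$ by a factor $\Omega\big(\kappa_G^{1/4}/\sqrt{\ln(3\kappa_G)}\big)$, even for $\rho=0$ (Theorem 1).
- We give one rule with regret $\tilde O\big(\kappa_G^{1/4}\sqrt{\gamma_GT}+\rho T\sqrt{\gamma_G}\big)$ simultaneously for all $G$ with $|G|\ge M/2$ (Theorem 2). It needs neither separation nor known errors.
- We describe, up to logarithms, the Pareto frontier of worst-case guarantees indexed by arbitrary sets of well-specified models, provided the information-gain budgets exceed a logarithmic threshold (Theorem 3).

## 2 Hierarchical Bayesian Optimization with a Fixed Ensemble

We minimize $f:\mathcal X\to\mathbb R$ on a finite set over $T\ge2$ rounds. We observe $y_t=f(x_t)+\xi_t$ with independent $\xi_t\sim\mathcal N(0,\lambda)$. The regret is $R_T=\sum_{t\le T}(f(x_t)-f^*)$, where $f^*=\min f$.

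The ensemble consists of kernels $k_1,\dots,k_M$ with $k_j(x,x)\le1$. Write $\|\cdot\|_{k_j}$ for the reproducing kernel Hilbert space (RKHS) norm, and fix $B>0$. The error and the information gain of member $j$ are
$$\varepsilon_j=\min_{\|g\|_{k_j}\le B}\|f-g\|_\infty,\qquad \gamma_j=\max\Big\{1,\ \max_{x_1,\dots,x_T}\tfrac12\ln\det\big(I+\lambda^{-1}[k_j(x_t,x_{t'})]_{t,t'}\big)\Big\}.$$
An algorithm knows $\mathcal X,T,B,\lambda$ and the kernels, and may randomize. It does not know the $\varepsilon_j$. For nonempty $G\subseteq\{1,\dots,M\}$, let
$$\rho_G=\max_{j\in G}\varepsilon_j,\qquad \gamma_G=\frac1{|G|}\sum_{j\in G}\gamma_j.$$
For $|G|\ge M/2$, we define $\kappa_G$ as above, with $\kappa_G=T^{2/3}$ in a tie. We use the abbreviations
$$L=\ln(4MT^2|\mathcal X|),\quad \beta=B+\sqrt{2L},\quad c=2(1+\lambda),\quad C=17\beta\sqrt c,\quad A=4\sqrt{c/\lambda}\,\log_2T.$$
For fixed $B$ and $\lambda$, both $C$ and $A$ grow at most logarithmically. The notation $\tilde O$ hides such factors.

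## 3 Related Work

For a single kernel, regret $\tilde O(\sqrt{\gamma T})$ is attained by phased elimination [3], using non-adaptive confidence bounds [4]. See [8] for lower bounds of this order. An unknown error $\varepsilon$ adds $\tilde O(\varepsilon T\sqrt\gamma)$ [5, 6]. Such amplification is unavoidable for some linear models [7], although sharper guarantees exist for particular kernels [9]. Our Lemma 1 combines the arguments of [3–5, 7] and is not new.

A second line of work selects among models of which one is correct. Lattimore [10] determined the Pareto frontier of regret guarantees indexed by the best arm. Cutkosky et al. [11] extended his shifted confidence bounds to general base algorithms. Impossibility results for adaptation are known for linear dimension [12] and kernel regularity [13], and finite sets of GP priors are studied in [14, 15]. The closest works to ours are [10, 11]: Proposition 1 is a variant of the combiner of [11], and Lemma 2 uses the testing argument of [10].

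Finally, Zhu and Nowak [16] exploit the presence of many optimal arms by playing random subsets of decreasing size. This is a precursor of our random offsets. Their guarantees depend only on the number of good arms, all of which are equally costly to test.

To our knowledge, earlier work does not determine the frontier for sets of correct models with unequal complexities, or its dependence on the majority margin. The new ingredients are the coalition construction of Section 4, the offset distribution of Section 5.2 and the covering characterization of Section 6.

## 4 A Lower Bound at Every Level of Aggregation

The lower bound uses RBF kernels with a common output scale and lengthscales in $\{1,\infty\}$. An infinite lengthscale switches a coordinate off, so the members disagree only about which inputs matter.

**Theorem 1 (Lower bound).** *Let $B=\lambda=1$, $1\le g\le M$ and $m=\max\{2g-M,0\}$. Let $s,D$ be positive integers with $sm\le g$ and $9s^{3/2}D\le T$. There are $M$ such RBF kernels on a domain of $sD+3$ points with the following property. For every algorithm there is an $f$ for which $G=\{j:\varepsilon_j=0\}$ has exactly $g$ elements and*
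$$\mathbb E R_T\ \ge\ \frac{s^{1/4}}{14\sqrt{\ln(3s)}}\,\sqrt{T\max_{j\in G}\gamma_j}.$$

For $g\ge M/2$ and $T\ge9$, take $D=1$ and the largest admissible $s$. Then $\kappa_G/9\le s\le\kappa_G$, which gives the factor announced in the introduction.

The construction has $g$ simple members, of complexity about $D$, and $g-m$ complex members, of complexity about $sD$. The complex members need $m$ simple allies to form a set of size $g$, and there are $s$ disjoint groups of allies. Each coalition can hide the optimum in $D$ places of its own.

An algorithm must search these $sD$ places even when the simple members are the accurate ones, or else risk missing the optimum. The product of its regrets in the two situations is therefore at least of order $sDT$. The product of the two benchmarks is only about $\sqrt{DT}\sqrt{sDT}$, so one of them is exceeded by a factor of about $s^{1/4}$. The proof is in Appendix A.1.

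## 5 Decision-Level Aggregation with Random Offsets

Each member proposes a candidate, and the rule selects one of them. In contrast to [1], the selection depends on the values that a member's earlier candidates achieved.

### 5.1 Members and Offsets

Member $j$ uses only the observations at its own selected candidates. It works in phases $\ell=0,1,\dots$ with sets $S_\ell$, starting from $S_0=\mathcal X$. In phase $\ell$ it makes $2^\ell$ queries. Each maximizes over $S_\ell$ the posterior variance under $k_j$, given the earlier queries of that phase. With $\mu$ the posterior mean from the completed phase, it sets
$$S_{\ell+1}=\Big\{x\in S_\ell:\ \mu(x)\le\min_{S_\ell}\mu+2u_\ell\Big\},\qquad u_\ell=\beta\sqrt{c\gamma_j/2^\ell}.$$

Giving each member its own noise sequence does not change the law of the interaction. It defines the member's queries $x_{j,1},\dots,x_{j,T}$ regardless of how often the member is selected. Let $\bar y_j(n)$ be the mean of its first $n$ observations, and let $\eta_j=A\varepsilon_j\sqrt{\gamma_j}$.

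**Lemma 1 (Single members).** *With probability at least $1-1/T$, for all $j$ and $1\le n\le T$,*
$$\bar y_j(n)\le f^*+\eta_j+C\sqrt{\gamma_j/n},\qquad \sum_{t\le n}f(x_{j,t})\le n\bar y_j(n)+C\sqrt{\gamma_jn}.$$

**Definition 1 (Offset rule).** *Given offsets $\Delta_j\in(0,\infty]$, call $j$ eligible if $\Delta_j\le4B$. If $j$ has been selected $n$ times, its index is*
$$I_j=\bar y_j(n)-C\sqrt{\gamma_j/n}+\Delta_j,$$
*with $I_j=-\infty$ for $n=0$. Each round, query the candidate of an eligible member with the smallest index. If no member is eligible, query any point.*

**Proposition 1 (Fixed offsets).** *For every $f$ and every $j$,*
$$\mathbb ER_T\le T(\eta_j+\Delta_j)+2C^2\sum_{i\text{ eligible}}\frac{\gamma_i}{\Delta_i}+4B.$$

Both statements are proved in Appendix A.2.

### 5.2 Choosing the Offsets

Only one accurate member needs a small offset. If many members are accurate, a random choice will find one cheaply. Fix weights $w_j\ge0$ and an increasing, unbounded function $h:(0,\infty)\to(0,\infty)$. Before the first round, draw independent exponential variables $Z_j$ with rates $w_j$. Set $\Delta_j=h(Z_j)$, with $\Delta_j=\infty$ if $w_j=0$. Write
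$$w(G)=\sum_{j\in G}w_j,\qquad W=\sum_{j=1}^Mw_j\gamma_j.$$

To exploit a majority, let $H$ minimize $\gamma_H\sqrt{\kappa_H}$ over all sets with $|H|\ge M/2$. It can be found by sorting the $\gamma_j$, and it need not be accurate. We choose
$$w_j=\frac1{M\gamma_j}+\frac{\mathbb 1\{j\in H\}}{M\gamma_H},\qquad h(z)=\frac{C\,z^{3/4}}{\gamma_H^{1/4}\sqrt T}\,\max\Big\{1,\frac z{\kappa_H\gamma_H}\Big\}^{1/2}.\tag{2}$$

**Theorem 2 (Fourth-root upper bound).** *In the setting of Section 2, the offset rule with (2) satisfies, for every $f$ and every $G$ with $|G|\ge M/2$,*
$$\mathbb ER_T\ \le\ 41\,C\,\kappa_G^{1/4}\sqrt{\gamma_GT}\ +\ 2A\,\rho_G\,T\sqrt{\gamma_G}.$$

The proof, in Appendix A.3, bounds $1/w(G)$ in two ways. The first summand of $w_j$ gives a bound of order $\gamma_G$, because $G$ is large. The second gives a bound of order $\kappa_G\gamma_H$, because two majorities overlap. The exponent $3/4$ combines these so that $\gamma_H$ cancels. It also keeps $1/h$ integrable at zero, so no logarithm is lost beyond those in Lemma 1.

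**Remark 1 (Three regimes).** Up to logarithms, Theorems 1 and 2 give the following worst-case prices relative to $\sqrt{\gamma_GT}$.

| Accurate set | Price |
|---|---|
| A fixed fraction above one half | $1$ |
| A majority by one vote, with $M\le T^{2/3}$ | $M^{1/4}$ |
| Exactly one half | $T^{1/6}$ |

A single vote thus decides whether the price grows polynomially in $T$.

## 6 Beyond Majorities

Random offsets also realize every other attainable trade-off between sets of well-specified models, up to logarithms.

**Theorem 3 (Pareto frontier).**

*(a) For any weights $w$, the offset rule with $h(z)=z+1/T$ satisfies, for every $f$ and every $G$ with $w(G)>0$,*
$$\mathbb ER_T\le\frac T{w(G)}+2C^2\ln(1+4BT)\,W+A\rho_GT\sqrt{\frac W{w(G)}}+4B+1.$$

*(b) Let $B=\lambda=1$, $T\ge48$ and $\Lambda=\ln(1+T)$. Fix budgets $\Gamma_j\ge6\Lambda\log_2(2M)$ and targets $r(G)\ge1$ for all nonempty $G$. Suppose that every ensemble with $|\mathcal X|\le T+2$ and $\gamma_j\le\Gamma_j$ for all $j$ admits an algorithm with $\mathbb ER_T\le r(G)$ for all $f$ and $G$ with $\rho_G=0$. Then there are weights $w\ge0$ such that*
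$$\sum_jw_j\Gamma_j\le384\,\Lambda\log_2(T)\,\min_Gr(G),\qquad \frac T{w(G)}\le2r(G)\quad\text{whenever }r(G)\le\frac T{48}.$$

Targets above $T/48$ are trivial up to a constant, since $R_T\le2T$ when $B=1$ and $\rho_G=0$. Hence, under the conditions of (b), the rule in (a) meets any attainable family of targets within a factor $O(\log^3T\,\log(MT))$. Although there are $2^M-1$ targets, the frontier has only $M$ parameters:
$$G\mapsto\min\Big\{T,\ \frac T{w(G)}+\sum_jw_j\Gamma_j\Big\}.$$
The proof is in Appendix A.4.

**Remark 2 (The rate in (1)).** Taking $w_j=\sqrt T/(CM\gamma_j)$ in (a) gives $\tilde O(\gamma_G\sqrt T+\rho_GT\sqrt{\gamma_G})$ for all $|G|\ge M/2$. So if one accepts the linear dependence on $\gamma$ in (1), the factor $\sqrt{|G|}$ can be replaced by logarithms. The fourth root is the price of the optimal dependence $\sqrt\gamma$.

## 7 Conclusion and Future Work

For fixed kernels on a finite domain, an accurate majority suffices for robust aggregation. Relative to the optimal single-model rate, its worst-case price is $\kappa_G^{1/4}$ up to logarithms. A decision-level rule attains this price, and aggregating earlier cannot improve it in the worst case. It would be interesting to determine the price for stationary kernels on a cube of fixed dimension, and for ensembles that are resampled each round.

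**Limitations.** Our guarantees hold in expectation and depend on $\ln|\mathcal X|$, whereas (1) holds with high probability on general domains. Our members use phased elimination rather than GP-UCB. The lower bound uses a horizon-dependent ensemble whose outliers may have small errors, and it does not apply under the additional assumptions of [1]. We prove no new lower bound for the misspecification term.

## A Proofs

### A.1 The Lower Bound

**Construction.** Let $B=\lambda=1$. Fix $\delta\in(0,1/3]$ and a list $G_1,\dots,G_n$ of sets of members, with repetitions allowed. Let $\mathcal X$ consist of the origin and the unit vectors $e_0,\dots,e_n$ of $\mathbb R^{n+1}$. Define
$$V_j=\{0\}\cup\{i:j\in G_i\},\qquad k_j(x,x')=8\delta^2\exp\Big(-\tfrac12\sum_{i\in V_j}(x_i-x_i')^2\Big).$$

Take orthonormal vectors $v$ and $v_i$, $i\in V_j$, and put $\tau=\exp(-1/2)$. A feature map for $k_j$ sends $e_i$ to $\sqrt8\,\delta(\tau v+\sqrt{1-\tau^2}\,v_i)$ for $i\in V_j$, and every other point to $\sqrt8\,\delta v$. This has three consequences.

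1. Since $8(1-\tau^2)>5$, we have $\big\|\sum_{i\in V_j}a_i\mathbb 1_{e_i}\big\|_{k_j}^2\le\sum_ia_i^2/(5\delta^2)$.
2. If $i\notin V_j$, every function in the RKHS of $k_j$ takes the same value at $e_i$ and at the origin.
3. Every $T\times T$ kernel matrix has rank at most $|V_j|+1$ and trace $8\delta^2T$. By concavity of the logarithm, for each integer $p\ge|V_j|+1$,
$$\gamma_j\le\max\Big\{1,\ \frac p2\ln\Big(1+\frac{8\delta^2T}p\Big)\Big\}.\tag{3}$$

Let $f_0=-\delta\mathbb 1_{e_0}$ and $f_i=f_0-2\delta\mathbb 1_{e_i}$ for $1\le i\le n$. By the first two facts, all members have zero error under $f_0$, and exactly the members of $G_i$ have zero error under $f_i$.

**Lemma 2.** *If an algorithm has expected regret at most $\delta T/8$ on each of $f_0,\dots,f_n$, then its expected regret on $f_0$ is at least $n/(4\delta)$.*

*Proof.* Let $N_i$ count the queries at $e_i$, and let $\mathbb P_i$ be the law of the interaction under $f_i$. Under $f_0$, every query outside $e_0$ costs $\delta$. Under $f_i$ with $i\ge1$, every query at $e_0$ costs $\delta$. Markov's inequality gives
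$$\mathbb P_0(N_0\ge T/2)\ge3/4,\qquad \mathbb P_i(N_0\ge T/2)\le1/4.$$
By Pinsker's inequality, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge1/2$. The two objectives differ only at $e_i$, so the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=2\delta^2\,\mathbb E_0N_i$. Hence $\delta\,\mathbb E_0N_i\ge1/(4\delta)$. Summing over $i$ proves the claim. □

**Proof of Theorem 1.** Let $H=\{1,\dots,g\}$ and $P=\{g+1,\dots,2g-m\}$, noting that $2g-m\le M$. Choose disjoint sets $Q_1,\dots,Q_s\subseteq H$ of size $m$, which are empty if $m=0$. The list consists of $G_1=H$ and $D$ copies of each $Q_l\cup P$. It has $n=sD+1$ entries, all of size $g$. Set $\delta=s^{3/4}\sqrt{D/T}\le1/3$.

A member of $H$ lies in at most $D+1$ entries, so (3) applies with $p=4D$. Any other member lies in at most $sD$ entries, so (3) applies with $p=4sD$. Since $1+2s^{3/2}\le(3s)^{3/2}$,
$$\gamma_j\le3D\ln(3s)\quad(j\in H),\qquad \gamma_j\le3sD\ln(3s)\quad(\text{all }j).\tag{4}$$

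*Case 1: some $f_i$ with $i\ge1$ has expected regret above $\delta T/8$.* We have $\delta T/8=s^{1/4}\sqrt{sDT}/8$. The second bound in (4) and $8\sqrt3<14$ prove the claim for $f=f_i$.

*Case 2: no such $f_i$ exists.* Then the expected regret on $f_0$ either exceeds $\delta T/8$ or, by Lemma 2, is at least $sD/(4\delta)=s^{1/4}\sqrt{DT}/4$. In both cases it strictly exceeds $s^{1/4}\sqrt{DT}/8$.

Let $f=f_0+\zeta\mathbb 1_{e_1}$ with $0<\zeta\le2\delta$. The laws of the interaction under $f_0$ and $f$ have divergence at most $T\zeta^2/2$, and no query costs less under $f$ than under $f_0$. As regret is bounded, the strict inequality persists for small $\zeta$. Exactly the members of $G_1=H$ have zero error under $f$, so the first bound in (4) proves the claim. □

### A.2 Members and Fixed Offsets

Every $g$ with $\|g\|_{k_j}\le B$ satisfies $\|g\|_\infty\le B$. Therefore
$$\max f-f^*\le2B+2\varepsilon_j\qquad\text{for every }j.\tag{5}$$

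**Proof of Lemma 1.** Fix a member and drop its index.

*Step 1: accuracy within a phase.* Consider a completed phase with $n=2^\ell\le T$ queries $x_1,\dots,x_n$ and kernel matrix $K$. Let $\sigma_t^2$ be the posterior variance after $t$ of them. We use the identity
$$\sum_{t\le n}\ln\big(1+\sigma_{t-1}^2(x_t)/\lambda\big)=\ln\det(I+K/\lambda)$$
from [2, Lemma 5.3], and the inequality $a\le(1+\lambda)\ln(1+a/\lambda)$ for $a\in[0,1]$. Variances decrease with $t$ and each query maximizes the variance. So for $x\in S_\ell$,
$$n\sigma_n^2(x)\le\sum_{t\le n}\sigma_{t-1}^2(x_t)\le c\gamma.$$

The posterior mean is $\mu(x)=\sum_ta_ty_t$ with $a=(K+\lambda I)^{-1}[k(x_t,x)]_t$. Expanding the square shows that
$$\sigma_n^2(x)=\Big\|k(x,\cdot)-\sum_ta_tk(x_t,\cdot)\Big\|_k^2+\lambda\|a\|_2^2.$$
Given the earlier phases, $a$ does not depend on the noise in this phase. Thus $|\sum_ta_t\xi_t|\le\sqrt{2L}\,\sigma_n(x)$ except with probability $2e^{-L}$. On this event, writing $f=g+(f-g)$ with $\|g\|_k\le B$ and $\|f-g\|_\infty=\varepsilon$ gives
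$$|\mu(x)-f(x)|\le\beta\sigma_n(x)+\varepsilon\big(1+\sqrt n\,\|a\|_2\big)\le u_\ell+\omega,\qquad \omega:=2\varepsilon\sqrt{c\gamma/\lambda}.\tag{6}$$

Likewise, for each $n\le T$, the sum of the member's first $n$ noise variables has absolute value at most $\sqrt{2\lambda Ln}\le\beta\sqrt{c\gamma n}$, except with probability $2e^{-L}$. Over all members there are at most $2MT|\mathcal X|$ events of these two kinds. They hold together with probability at least $1-1/T$, and we assume that they do.

*Step 2: elimination.* Let $x^\circ$ and $\hat x$ minimize $f$ and $\mu$ on $S_\ell$, respectively. The point $\hat x$ always survives. If $x^\circ$ is eliminated, then $\mu(\hat x)<\mu(x^\circ)-2u_\ell$, so (6) gives $f(\hat x)\le f(x^\circ)+2\omega$. By induction, $\min_{S_\ell}f\le f^*+2\omega\ell$.

Every $x\in S_{\ell+1}$ has $\mu(x)\le\mu(x^\circ)+2u_\ell$. Applying (6) again,
$$f(x)-f^*\le4u_\ell+2\omega(\ell+1).$$

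*Step 3: summation.* If the member's $t$-th query lies in phase $\ell+1$, then $2^{\ell+1}\le t<2^{\ell+2}$. Since $\eta=2\omega\log_2T$, that query costs at most $8\beta\sqrt{c\gamma/t}+\eta$. By (5), this also holds for $t=1$. The first $n$ queries therefore cost at most $16\beta\sqrt{c\gamma n}+\eta n$. Adding the noise bound proves the first claim, and the noise bound alone proves the second. □

**Proof of Proposition 1.** If $\max f-f^*>4B$, then (5) gives $\varepsilon_j>B$ and $R_T\le4\varepsilon_jT\le\eta_jT$. So assume that each query costs at most $4B$. If $j$ is not eligible, then $R_T\le4BT\le\Delta_jT$. So assume also that $j$ is eligible.

On the event of Lemma 1, $I_j\le f^*+\eta_j+\Delta_j$ in every round. Suppose that member $i$ is selected $n+1$ times in total, with $n\ge0$. Its index was at most $I_j$ at its last selection. For $n\ge1$, the second claim of Lemma 1 then gives
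$$\sum_{t\le n}\big(f(x_{i,t})-f^*\big)\le n(\eta_j+\Delta_j)+2C\sqrt{\gamma_in}-n\Delta_i\le n(\eta_j+\Delta_j)+\frac{C^2\gamma_i}{\Delta_i}.$$
This is trivially true for $n=0$. The member's last query costs at most $4B\le16B^2/\Delta_i\le C^2\gamma_i/\Delta_i$.

Summing over the selected members gives the first two terms of the bound. The complement of the event contributes at most $4BT/T=4B$. □

### A.3 Random Offsets

Let $w(G)>0$, and let $J$ minimize $Z_j$ over $G$. Then $Z_J$ is exponential with rate $w(G)$, and $\mathbb P(J=j)=w_j/w(G)$ for $j\in G$. Thus $\mathbb E\gamma_J\le W/w(G)$, and Jensen's inequality gives $\mathbb E\eta_J\le A\rho_G\sqrt{W/w(G)}$.

The density of $Z_i$ is at most $w_i$. Applying Proposition 1 conditionally on the offsets, with $j=J$, yields
$$\mathbb ER_T\le T\,\mathbb Eh(Z_J)+2C^2W\int_{\{h\le4B\}}\frac{dz}{h(z)}+A\rho_GT\sqrt{\frac W{w(G)}}+4B.\tag{7}$$

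**Proof of Theorem 2.** If $\gamma_G\sqrt{\kappa_G}>T$, the claimed bound exceeds $(2B+2\rho_G)T$ and follows from (5). We therefore assume $\gamma_G\sqrt{\kappa_G}\le T$. In particular, $\min\{\gamma_G,\kappa_G\}\le T^{2/3}$.

*Step 1: the weights.* From (2), $W=1+|H|/M\le2$. Put $q=1/w(G)$. We claim that
$$q\le2\gamma_G,\qquad q\le4\kappa_G\gamma_H,\qquad q\le4\kappa_H\gamma_H.\tag{8}$$
The first bound follows from $\sum_{j\in G}1/\gamma_j\ge|G|/\gamma_G$ and $|G|\ge M/2$.

For the others, write $m_G=2|G|-M\ge0$ and $m_H=2|H|-M\ge0$. Then
$$w(G)\ge\frac{|G\cap H|}{M\gamma_H}\ge\frac{m_G+m_H}{2M\gamma_H}\ge\frac1{4\gamma_H}\Big(\frac{m_G}{|G|}+\frac{m_H}{|H|}\Big).$$
This proves the second bound if $\kappa_G<T^{2/3}$, and the third if $\kappa_H<T^{2/3}$.

If $\kappa_G=T^{2/3}$, our assumption gives $\gamma_G\le\kappa_G$. The first bound then implies the second, as $\gamma_H\ge1$. If $\kappa_H=T^{2/3}$, the first two bounds give $q\le4\gamma_H\min\{\gamma_G,\kappa_G\}\le4\kappa_H\gamma_H$. This proves (8).

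*Step 2: the best offset in $G$.* Write $Z_J=qU$ with $U$ standard exponential. By the third bound in (8),
$$\max\{1,Z_J/(\kappa_H\gamma_H)\}^{1/2}\le1+2\sqrt U.$$
By the first two,
$$q^{3/4}\le(2\gamma_G)^{1/2}(4\kappa_G\gamma_H)^{1/4}=2\gamma_G^{1/2}\kappa_G^{1/4}\gamma_H^{1/4}.$$
Since $\mathbb EU^{3/4}\le1$ and $\mathbb EU^{5/4}=\tfrac54\mathbb EU^{1/4}\le\tfrac54$, we obtain
$$T\,\mathbb Eh(Z_J)\le8C\kappa_G^{1/4}\sqrt{\gamma_GT}.$$

*Step 3: the cost of testing members.* With $z_0=\kappa_H\gamma_H$,
$$\int_0^\infty\frac{dz}{h(z)}=\frac{\gamma_H^{1/4}\sqrt T}C\Big(\int_0^{z_0}z^{-3/4}dz+\sqrt{z_0}\int_{z_0}^\infty z^{-5/4}dz\Big)=\frac8C\,\kappa_H^{1/4}\sqrt{\gamma_HT}.$$
By the choice of $H$ and $W\le2$, the second term of (7) is at most $32C\kappa_G^{1/4}\sqrt{\gamma_GT}$.

Finally, $W/w(G)\le4\gamma_G$ and $4B\le C$. Substituting these estimates into (7) proves the theorem. □

### A.4 The Pareto Frontier

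**Proof of Theorem 3.** Part (a) is (7) with $T\,\mathbb Eh(Z_J)=T/w(G)+1$ and $\int_0^{4B}dz/(z+1/T)=\ln(1+4BT)$.

For part (b), put $r_0=\min_Gr(G)$. Let $a$ range over the powers of two in $[1,T/24]$, of which there are at most $\log_2T$. Let $\mathcal G_a=\{G:r(G)\le a\}$. If this family is empty, set $w^a=0$. Otherwise proceed as follows.

*Step 1: duality.* Linear programming duality gives
$$Y:=\min_{w\ge0}\Big\{\sum_jw_j\Gamma_j:\ w(G)\ge1\ \ \forall G\in\mathcal G_a\Big\}=\max_{y\ge0}\Big\{\sum_{G\in\mathcal G_a}y_G:\ \sum_{G\ni j}y_G\le\Gamma_j\ \ \forall j\Big\}.$$
Let $w^a$ and $y$ be optimal. Placing all dual mass on one set shows that $Y\ge\min_j\Gamma_j\ge6\Lambda$.

*Step 2: rounding.* Draw $n=\min\{T,\lfloor Y/(6\Lambda)\rfloor\}$ sets independently from the distribution $y/Y$. The number $p_j$ of drawn sets containing $j$ is binomial, with mean at most $\Gamma_j/(6\Lambda)$. The Chernoff bound $\mathbb P(p_j\ge t)\le(e\,\mathbb Ep_j/t)^t$ gives
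$$\mathbb P(p_j\ge\Gamma_j/\Lambda)\le2^{-\Gamma_j/\Lambda}\le\frac1{2M}.$$
Hence some list $G_1,\dots,G_n\in\mathcal G_a$ has $p_j<\Gamma_j/\Lambda$ for all $j$.

*Step 3: a hard ensemble.* Apply the construction of Appendix A.1 to this list, with $\delta=8a/T\le1/3$. Then $|\mathcal X|\le T+2$. By (3),
$$\gamma_j\le(p_j+2)\Lambda/2\le\Gamma_j/2+\Lambda\le\Gamma_j.$$
The assumed algorithm therefore has expected regret at most $r_0\le a$ on $f_0$, and at most $a=\delta T/8$ on each $f_i$. Lemma 2 yields $r_0\ge nT/(32a)$.

If $n=T$, this would give $r_0\ge3T/4>a$, a contradiction. So $n=\lfloor Y/(6\Lambda)\rfloor\ge Y/(12\Lambda)$, and
$$\sum_jw_j^a\Gamma_j=Y\le384\,\Lambda\,r_0\,a/T.$$

*Step 4: summing the scales.* Set $w=\sum_a(T/a)\,w^a$. Step 3 gives $\sum_jw_j\Gamma_j\le384\,\Lambda\log_2(T)\,r_0$. If $r(G)\le T/48$, some admissible $a$ satisfies $r(G)\le a<2r(G)$. Then $G\in\mathcal G_a$, so $w(G)\ge T/a$ and $T/w(G)\le2r(G)$. □
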